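\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathbf L}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cor}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Matrix-valued Diffusion with a Matrix Drift:\\
Spectral Density and Local Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the eigenvalue distribution of the product $Y$ of $M$ independent
$N\times N$ matrices $1+(\tau/M)\mu+\sqrt{\tau/M}\,X_k$, including the limit
$M=\infty$. The drift $\mu$ is any deterministic matrix of bounded norm, normal
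or not. The noise is Gaussian: complex elliptic (in particular Ginibre or GUE)
or real Ginibre. The logarithmic potential of the spectrum is an explicit
minimax in three real variables. For fixed $\tau>0$ and $z\ne0$ it gives
$\log|\det(z-Y)|$ with an error $O(\log^4N)$, uniformly in $M$. This yields a
local law down to the scale $N^{-1/2}$, up to logarithms. For $M=\infty$ we
compute the limiting measure and its support. If in addition the noise is
complex and $\mu=\mu_0\otimes1$, with $\mu_0$ and $\tau$ fixed, there are no
outliers. The drift shifts the topological phase transition at $\tau=4$, and it
can split the spectrum into arbitrarily many rings.
\end{abstract}

\section{Introduction}

Products of random matrices arise whenever a linear system has fluctuating
coefficients. Transfer matrices of disordered wires and tangent maps of chaotic
flows are standard examples \cite{CPV}. The scalar prototype is geometric
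Brownian motion, $ds=s(\mu\,dt+dW)$. There the drift only multiplies the
solution by $e^{\mu t}$. A matrix drift does not commute with the noise, and its
effect on the spectrum is the subject of this paper.

Gudowska-Nowak, Janik, Jurkiewicz and Nowak \cite{GJJN} proposed the evolution
operator
\begin{equation}\label{model}
Y_M=A_1A_2\cdots A_M,\qquad A_k=1+h\mu+\sqrt h\,X_k,\qquad h=\tau/M,
\end{equation}
where $\mu$ is a deterministic $N\times N$ matrix and the $X_k$ are independent
copies of a random matrix $X$. We allow two kinds of noise. \emph{Complex noise}
with parameter $\zeta=|\zeta|e^{2i\alpha}$, $|\zeta|\le1$, is
\[
X=e^{i\alpha}\Big(\sqrt{\tfrac{1+|\zeta|}2}\,H+i\sqrt{\tfrac{1-|\zeta|}2}\,H'\Big),
\]
where $H,H'$ are independent GUE matrices with entries of variance $1/N$. Thus
$\zeta=0$ is the Ginibre ensemble and $\zeta=1$ is the GUE. \emph{Real noise}
has independent real centered Gaussian entries of variance $1/N$, and for it we
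put $\zeta=0$. The infinite product $Y_\infty$ is the solution at time $\tau$ of
the It\^o equation $dY=Y(\mu\,dt+dX(t))$, $Y(0)=1$. Here $X(t)$ is the matrix
Brownian motion with $X(1)$ distributed as $X$.

The authors of \cite{GJJN} set $\mu=0$ and computed the large $N$ spectrum for
$\zeta=0,1$ by summing planar diagrams. They found that a hole opens in it at
$\tau=4$. The driftless case has since been made rigorous. Driver, Hall and Kemp
\cite{DHK} computed the Brown measure of Biane's free multiplicative Brownian
motion. Ho and Zhong \cite{HZ} added a unitary initial condition, and Hall and
Ho \cite{HH} added the parameter $\zeta$. Brailovskaya, Cook, Kemp and Parraud
\cite{BCKP} proved convergence of the empirical eigenvalue measure for
$M=\infty$, fixed $\tau$, all $|\zeta|\le1$ and general initial conditions.
Driver et al.\ \cite{Lima} treated bi-invariant steps, taking $N\to\infty$ first
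and $M\to\infty$ afterwards. For fixed $M$, convergence also falls under recent
theorems on polynomials in Gaussian matrices \cite{Han,CKMYZ}.

These convergence theorems concern the macroscopic scale and have no matrix
drift. A skew-hermitian drift is equivalent to the unitary initial condition
$e^{\tau\mu}$ when $M=\infty$ and the noise is complex, because that noise is
invariant under unitary conjugation. This reduction is unavailable for a general
drift, even a hermitian one.

Our main result solves \eqref{model} with its drift. Write
$\tr=N^{-1}\Tr$, $|B|^2=B^*B$, and
\[
z=e^{\tau\lambda},\qquad \omega_n=2\pi n/\tau .
\]
For $c\in\C$ and $v>0$ put $\nu=\mu+c-\lambda$ and define
\begin{align}
F_M(\lambda,c,v)&=\frac1\tau\sum_{n\bmod M}\tr\log
 \Big(\big|e^{h(\lambda+i\omega_n)}-1-h(\mu+c)\big|^2+h^2v\Big),\label{FM}\\
F_\infty(\lambda,c,v)&=\re(\lambda+c+\tr\mu)+\frac1{N\tau}\log
 \left|\det\left(2\sinh\frac\tau2
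 \begin{pmatrix}\nu&\sqrt v\\ \sqrt v&-\nu^*\end{pmatrix}\right)\right|.\label{Finf}
\end{align}
Both depend on $\lambda$ only through $z$. For $1\le M\le\infty$ let
\begin{equation}\label{U}
U_M(z)=\frac\tau2\,\inf_{a\in\mathbb R}\ \sup_{b\in\mathbb R,\ v>0}
\Big\{F_M\big(\lambda,\sqrt\zeta\,(a+ib),v\big)+a^2-b^2-v\Big\}.
\end{equation}

\begin{theorem}\label{main}
For all $K,q\ge1$ there is $C=C(K,q)$ such that the following holds for complex
and for real noise. If $N\ge C$ and
\begin{equation}\label{range}
\|\mu\|\le K,\qquad 1/K\le\tau\le N^{1/4},\qquad \tau/K\le M\le\infty,
\qquad|\re\lambda|\le K,
\end{equation}
then
\begin{equation}\label{logdet}
\big\|\log|\det(z-Y_M)|-NU_M(z)\big\|_{L^q(\PP)}\le C\tau(\tau+\log N)^4 .
\end{equation}
Moreover $|U_M(z)-U_\infty(z)|\le C\tau h^{1/5}$ if $h\le1/C$. The distribution
$\rho_M=\frac1{2\pi}\Delta U_M$ is a positive measure on $\C\setminus\{0\}$. For
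smooth $f$ supported in $e^{-K\tau}\le|z|\le e^{K\tau}$, the eigenvalues $z_j$
of $Y_M$ satisfy
\begin{equation}\label{local}
\Big\|\sum_{j=1}^Nf(z_j)-N\int f\,d\rho_M\Big\|_{L^q(\PP)}
\le C\tau(\tau+\log N)^4\,\|\Delta f\|_{L^1}.
\end{equation}
\end{theorem}

The norm $\|\Delta f\|_{L^1}$ is invariant under rescaling. So for fixed $\tau$,
\eqref{local} identifies the density on all scales much larger than
$N^{-1/2}\log^2N$. This is the eigenvalue spacing up to logarithms, as in the
local circular law \cite{BYY}. The estimate does not deteriorate at edges or at
transition points, and $M$ and $N$ may grow at any relative speed.

Several ingredients of the proof are borrowed. The cyclic linearization is that
of \cite{GJJN}, combined with Girko's hermitization. The gap equations and the
push-forward in Theorem~\ref{density} have additive counterparts
\cite{Kh,Zhong}, and the driftless push-forward is due to \cite{HH}. We follow
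the Green's function along a characteristic, as in \cite{HL,SW,CES} and, for
band matrices, \cite{DY}. We bound the least singular value by isolating a short
increment, as in \cite{BCKP}. The additional difficulty is that the linearized
operator carries noise of size $h^{-1/2}$, so that the usual resolvent bounds
diverge as $M\to\infty$. The kernel estimate \eqref{kernel} removes this
divergence.

Section~2 sets up the block Green's function and solves the gap equations.
Section~3 collects elementary estimates. Section~4 treats finite products. In
Section~5 we pass to $M=\infty$ and compute $\rho_\infty$. Section~6 excludes
outliers, and Section~7 describes the topological transitions.

Throughout, \eqref{range} is assumed, $N$ is large, and $\Lambda=\tau+\log N$.
Constants $C$ depend on $K$ and on other parameters declared fixed. A bound is
\emph{likely} if, for every fixed $D$, it holds with probability at least
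$1-e^{-D\Lambda}$; its constants may depend on $D$. Complex derivatives are
Wirtinger derivatives.

\section{Block Green's Function and Gap Equations}

Let $M<\infty$ and $w=e^{h\lambda}$. On periodic sequences
$\psi=(\psi_k)_{k\bmod M}$ in $\C^N$ define
\[
(L\psi)_k=h^{-1}(w\psi_{k-1}-A_k\psi_k).
\]
Block elimination gives $|\det hL|=|\det(z-Y_M)|$. With
$T_{kl}=w^{k-l}A_{k+1}\cdots A_l$, iteration gives
\begin{equation}\label{duhamel}
\psi_k=T_{kl}\psi_l+\frac hw\sum_{j=k+1}^lT_{k,j-1}(L\psi)_j,\qquad k\le l .
\end{equation}
For $\theta>0$ and $c\in\C$ put
\[
\LL=\begin{pmatrix}0&L\\L^*&0\end{pmatrix},\qquad
\ZZ=\begin{pmatrix}i\theta&c\\ \bar c&i\theta\end{pmatrix},\qquad
G=(\LL-\ZZ)^{-1}.
\]
A matrix $\BB$ of this size consists of $2N\times2N$ blocks $\BB_{jk}$, indexed
by sites $j,k\bmod M$. Let $\cor{\BB}_k$ be the $2\times2$ matrix formed by the
traces of the four $N\times N$ blocks of $\BB_{kk}$, divided by $Nh$. The
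identity $GG^*=G^*G=\theta^{-1}\im G$ and Cauchy--Schwarz give
\begin{equation}\label{ward}
\|\cor{G\BB G}_k\|\le\theta^{-1}\|\BB\|\,\|\im\cor{G}_k\| .
\end{equation}

Without noise, the Fourier transform reduces $L-c$ to the matrices
\[
B_n=d_n-c-\mu,\qquad d_n=(e^{h(\lambda+i\omega_n)}-1)/h .
\]
In that case $\cor{G}_k$ equals, for every $k$,
\begin{equation}\label{m}
m=\begin{pmatrix}ig&\bar p\\p&ig\end{pmatrix},\qquad
g=\theta\,\partial_vF_M(\lambda,c,\theta^2),\qquad
p=-\partial_cF_M(\lambda,c,\theta^2),
\end{equation}
where
\[
\partial_vF_M=\frac1\tau\sum_n\tr(|B_n|^2+v)^{-1},\qquad
-\partial_cF_M=\frac1\tau\sum_n\tr\big[(|B_n|^2+v)^{-1}B_n^*\big].
\]
The \emph{gap equations} with regulator $\eta>0$ are
\begin{equation}\label{gap}
\theta=\eta+g,\qquad c=\zeta p .
\end{equation}
To solve them we use the following observation.

\begin{lemma}\label{minimax}
Let $V:\C\to\mathbb R$ have a gradient that is bounded by $C$ and Lipschitz with
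constant $2$. Then $J(\xi)=V(\sqrt\zeta\,\xi)+\re\xi^2$, $\xi=a+ib$, has a
critical point. At every critical point $J$ equals $\inf_a\sup_bJ$. For two such
functions $V,V'$ these values differ by at most $\sup_{|c|\le2C}|V-V'|$.
\end{lemma}

\begin{proof}
Critical points solve $\xi=-\sqrt\zeta\,(\partial_cV)(\sqrt\zeta\,\xi)$. They
satisfy $|\xi|\le C$, and one exists by Brouwer's theorem. The function $J$ is
convex in $a$ and concave in $b$, so they are saddle points. If $(a,b)$ and
$(a',b')$ are saddle points of $J$ and $J'$, then
$J(a,b)-J'(a',b')\le J(a',b)-J'(a',b)$, and symmetrically.
\end{proof}

For $0\le\eta\le1$ and $M\le\infty$ define
\[
V_\eta(c)=\sup_{v>0}\big\{F_M(\lambda,c,v)-(\sqrt v-\eta)^2\big\},
\]
and let $u_M(\lambda,\eta)$ be the corresponding value $\inf_a\sup_bJ$. Thus
$U_M(z)=\frac\tau2u_M(\lambda,0)$.

\begin{lemma}\label{gaplemma}
Let $M<\infty$. Then $\partial_vF_M\le Cv^{-1/2}$ for $v\ge1$, and $V_\eta$
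satisfies the hypotheses of Lemma~\ref{minimax}. For $\eta>0$, equations
\eqref{gap} have a solution, smooth in $\eta$, with $0<g<\theta\le C$ and
$|p|\le C$. It satisfies
\begin{equation}\label{uvalue}
u_M(\lambda,\eta)=F_M(\lambda,c,\theta^2)-g^2+\re(\zeta p^2)
=u_M(\lambda,0)+2\int_0^\eta g(\eta')\,d\eta' .
\end{equation}
\end{lemma}

\begin{proof}
Fix $c\in\C$. The points $d_n$ are equally spaced on a circle of radius $|w|/h$.
Relabel them cyclically, with $|n|\le M/2$, so that $d_0$ is nearest to $c$, and
put $\delta=|d_0-c|$. Then
\begin{equation}\label{geom}
|d_n-c|\ge(\delta+|\omega_n|)/C,\qquad |d_n+d_{-n}-2c|\le2\delta+Ch\omega_n^2 .
\end{equation}
Call $n$ \emph{far} if $|\omega_n|$ exceeds a constant, at least $1$, so large
that $|d_n-c|\ge2K$. There are at most $C\tau$ other indices. Hence for $v\ge1$
\[
\partial_vF_M\le\frac Cv+\frac C\tau\sum_{n\ne0}\frac1{\omega_n^2+v}
\le\frac C{\sqrt v}.
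\]
In particular the supremum defining $V_\eta$ can be restricted to $v\le C$.

Let $\eta>0$. The derivative $\partial_vF_M-1+\eta/\sqrt v$ decreases strictly
from $+\infty$ to $-1$. So the maximizer $v=\theta^2$ is unique and smooth in
$(c,\eta)$. At this point $\theta=\eta+g$, $\partial_vF_M<1$,
$\partial_cV_\eta=-p$ and $\partial_\eta V_\eta=2g$.

We next bound $p$. By Cauchy--Schwarz, the indices that are not far contribute
at most $C(\partial_vF_M)^{1/2}\le C$. For far indices,
$(|B_n|^2+v)^{-1}B_n^*=(d_n-c)^{-1}+O(\omega_n^{-2})$. By \eqref{geom},
\[
\Big|\frac1{d_n-c}+\frac1{d_{-n}-c}\Big|
\le\frac{C\delta}{(\delta+|\omega_n|)^2}+Ch .
\]
These terms sum to $O(\tau)$, and an unpaired index $n=M/2$ adds $O(1)$. Thus
$|p|\le C$.

Now vary $c$ at fixed $\eta$, so that $d\theta=dg$. Since
$dm=\cor{G\,d\ZZ\,G}_k$, \eqref{ward} gives
\[
dg^2+|dp|^2\le(g/\theta)^2\,(dg^2+|dc|^2).
\]
Therefore $p$ is Lipschitz in $c$ with constant $\sup g/\theta\le1-\eta/C$. This
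proves the hypotheses of Lemma~\ref{minimax} for $\eta>0$. They pass to $\eta=0$
because $|V_\eta-V_0|\le C\eta$. By the contraction principle and the implicit
function theorem, $c=\zeta p$ has a unique solution, smooth in $\eta$. Then
$\xi=\sqrt\zeta\,p$ is a critical point of $J$, which gives the first equality
in \eqref{uvalue}. The second follows by differentiating the critical value in
$\eta$.
\end{proof}

\section{Elementary Estimates for Products}

Since $\E X=0$ and $\E XX^*=1$, we have
\begin{equation}\label{second}
\E\|A_1\cdots A_n\|_\HS^2\le Ne^{Cnh}.
\end{equation}
Couple all the products by taking $\sqrt h\,X_k=X(kh)-X((k-1)h)$. Then
$Y_M=\tilde Y(\tau)$, where $d\tilde Y(t)=\tilde Y(t_-)(\mu\,dt+dX(t))$ and
$t_-=h\lfloor t/h\rfloor$. We have
$\E\|\tilde Y(t)-\tilde Y(t_-)\|_\HS^2\le CNhe^{Ct}$. It\^o's formula for
$\|Y-\tilde Y\|_\HS^2$ and Gronwall's inequality therefore give
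\begin{equation}\label{euler}
\E\|Y_M-Y_\infty\|_\HS^2\le CNhe^{C\tau}.
\end{equation}

\begin{lemma}\label{tail}
Uniformly in $M\le\infty$ and $r\ge1$,
$\PP\big(\|(1-Y_M/z)^{-1}\|>r\big)\le CN^4r^{-1/8}$.
\end{lemma}

\begin{proof}
We first show that the least singular value satisfies, for every deterministic
$B$,
\begin{equation}\label{small}
\PP\big(s_{\min}(B+X)\le\epsilon\big)\le CN^4\epsilon .
\end{equation}
For complex noise, conditioning on $H'$ and rescaling reduces this to $X=H$.
Expand $H=\sum x_jE_j$ in the standard orthonormal basis of the hermitian
matrices. For real noise use the matrix units instead. In both cases the $E_j$
have rank at most two and form a complex orthonormal basis of all matrices.

It follows that $\chi=\det(B+X)$ is a nonzero polynomial, of degree at most two
in each $x_j$, and that
$\sum_j|\partial_j\chi/\chi|^2=\|(B+X)^{-1}\|_\HS^2$. If $s_{\min}\le\epsilon$,
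then $|\partial_j\chi/\chi|\ge1/(N\epsilon)$ for some $j$. So $x_j$ lies within
$2N\epsilon$ of one of at most two roots, which depend only on the other
variables. The density of $x_j$ is at most $\sqrt N$, and \eqref{small} follows.

Let $M<\infty$ and $0<\delta\le1/K$. Write $Y_M=ZR$, where $Z=A_1\cdots A_n$ and
$n=\max(1,\lfloor\delta/h\rfloor)$. The matrix $R$ is independent of $Z$, and it
is almost surely invertible by \eqref{small}. Also
\[
(1-Y_M/z)^{-1}=1+Z(zR^{-1}-Z)^{-1}.
\]
If $h\ge\delta$, then \eqref{small} gives
$\PP(s_{\min}(zR^{-1}-Z)\le\delta)\le CN^4\delta^{1/2}$.

If $h<\delta$, then $nh\in[\delta/2,\delta]$. Put $Z_k=A_1\cdots Z_{\vphantom{k}}^{\vphantom{k}}$
aside as notation for partial products, that is, $Z_k=A_1\cdots A_k$ and
$Z_0=1$. Then
\[
Z=1+\sqrt h\sum_{k\le n}X_k+Z',\qquad
Z'=\sqrt h\sum_{k\le n}(Z_{k-1}-1)X_k+h\sum_{k\le n}Z_{k-1}\mu .
\]
Orthogonality of martingale increments gives $\E\|Z_k-1\|_\HS^2\le CN\delta$ and
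then $\E\|Z'\|_\HS^2\le CN\delta^2$. Hence
$\PP(\|Z'\|>\delta^{3/4})\le CN\delta^{1/2}$. Applying \eqref{small} to the
Gaussian part, we get
$\PP(s_{\min}(zR^{-1}-Z)\le\delta)\le CN^4\delta^{1/4}$.

In both cases $\PP(\|Z\|>1/\delta)\le CN\delta^2$. Taking $1+\delta^{-2}=r$
proves the lemma for finite $M$, since it is trivial for bounded $r$. The case
$M=\infty$ follows from \eqref{euler}.
\end{proof}

Lemma~\ref{tail} and \eqref{second} give, for fixed $q$ and all $M\le\infty$,
\begin{equation}\label{crude}
\big\|\log|\det(z-Y_M)|\big\|_{L^q}\le CN\Lambda .
\end{equation}
Now fix $C_1$ and suppose $M\le e^{C_1\Lambda}$. Identity \eqref{duhamel} with
$k=0$, $l=M$ expresses $(1-Y_M/z)\psi_0$ through $L\psi$. With $l=M$ and general
$k$ it then gives every $\psi_k$. By \eqref{second}, a union bound and
Lemma~\ref{tail}, it is likely that
\begin{equation}\label{Linv}
\|L^{-1}\|\le e^{C\Lambda}.
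\end{equation}

\section{Product of a Finite Number of Matrices}

In this section $M\le e^{C_1\Lambda}$ with $C_1$ fixed. Put
$\Phi(t)=\Tr\log\big(h^2(L^*L+t)\big)$, so that $\Phi(0)=2\log|\det(z-Y_M)|$.

\begin{lemma}\label{flow}
Let $0<\eta\le1$, let $\theta,g,p,c$ be given by Lemma~\ref{gaplemma}, and
assume $N\eta\theta\ge\Lambda^3$. It is likely that
\begin{equation}\label{flow1}
|\Phi(\eta^2)-N\tau u_M(\lambda,\eta)|\le C\tau\Lambda^3,\qquad
\Tr\frac{\eta^2}{L^*L+\eta^2}\le N\tau\eta g+\tau\Lambda^3 .
\end{equation}
For complex noise we also have
\begin{equation}\label{flow2}
|\E\Phi(\eta^2)-N\tau u_M(\lambda,\eta)|\le\frac{C\tau\Lambda^6}{N\eta\theta}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The characteristic.} Replace the $X_k$ by independent Brownian motions
$X_k(s)$, $0\le s\le1$, started at $0$. This defines $\LL_s$ and $T_{kl}(s)$.
The It\^o product $d\LL\,G\,d\LL$ is block diagonal, with blocks
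$(\cS\cor{G}_k+\mathcal R_k)\,ds$, where
\[
\cS\begin{pmatrix}x_{11}&x_{12}\\x_{21}&x_{22}\end{pmatrix}
=\begin{pmatrix}x_{22}&\zeta x_{21}\\ \bar\zeta x_{12}&x_{11}\end{pmatrix}.
\]
The map $\cS$ is an average of unitary conjugations, so it does not increase the
norm. For complex noise $\mathcal R_k=0$. For real noise $\mathcal R_k$ is the
transpose of the off-diagonal part of $G_{kk}/(Nh)$, viewed as a $2\times2$
block matrix.

Let $\ZZ$ and $m$ correspond to the solution of \eqref{gap}, and set
\[
\ZZ_s=\ZZ-s\,\cS m,\qquad G=(\LL_s-\ZZ_s)^{-1},\qquad \Xi_k=\cor{G}_k-m .
\]
Then $\im\ZZ_s=\eta_s:=\theta-sg$, $\ZZ_1=i\eta$ and $\|\ZZ_s\|\le C$. At $s=0$
we have $\Xi_k=0$. Put
\[
\delta_s=\max_k\|\Xi_k\|,\qquad
\beta_s=\frac g{\eta_s}+\frac{\Lambda^3}{N\eta_s^2}.
\]
We have $\int_0^1\eta_s^{-2}ds=1/(\eta\theta)$ and $\eta\ge1/N$. So for
$s'\le s$ and $j=1,2$,
\begin{equation}\label{beta}
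\exp\int_{s'}^s\beta\le\frac{e\,\eta_{s'}}{\eta_s},\qquad
\int_0^1\beta\le C\Lambda,\qquad
\int_0^s\frac{\beta_{s'}}{\eta_{s'}^j}\,ds'\le\frac2{\eta_s^j}.
\end{equation}

\emph{Short products.} We use \cite[Theorem 5.1]{HNTW}. It states that if
$r\ge2$ and the independent $N\times N$ matrices $W_i$ satisfy
$\|\E W_i\|\le a_i$ and $(\E\|W_i-\E W_i\|^r)^{1/r}\le\sigma_ia_i$, then
\[
\big(\E\|W_1\cdots W_n\|^r\big)^{1/r}
\le N^{1/r}e^{(r-1)\sum\sigma_i^2/2}\prod a_i .
\]
For our factors and $r\le N$ we may take $a_i=1+Kh$ and $\sigma_i=C\sqrt h$, by
the standard Gaussian norm bound. Let $n=\lfloor1/(h\Lambda)\rfloor$, so that
$n<M$, and let $r$ be a large multiple of $\Lambda$. For $0\le l-k\le n$, the
product $T_{kl}(s)$ is a martingale in $s$. By Doob's inequality and a union
bound, it is likely that all these products have norm less than a constant $C_0$
for all $s\le1$.

Let $\sigma$ be the first time at which one of these norms reaches $C_0$ or
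$\delta_s$ reaches $\Lambda^3/(N\eta_s)$. Put $\sigma=1$ if there is no such
time. For $s\le\sigma$ we have $\|\im\cor{G}_k\|\le\eta_s\beta_s$.

\emph{The kernel estimate.} We claim that for $s\le\sigma$
\begin{equation}\label{kernel}
\max_{j,k}\|G_{jk}\|\le\frac{Ch\Lambda}{\eta_s},\qquad
\|G_{kk}\|_\HS^2\le CNh^2(\Lambda\beta_s+1).
\end{equation}
Average \eqref{duhamel} over the $n+1$ values $0\le l-k\le n$. Do the same for
$L^*$, for which the recursion runs in the opposite direction and involves the
adjoints of the same products. Since $n+1\ge1/(h\Lambda)$, every
$\psi\in\C^{2NM}$ satisfies
\[
|\psi_j|\le C\sqrt{h\Lambda}\,|\psi|+Ch\sum_{0<|l-j|\le n}|(\LL_s\psi)_l| ,
\]
where $|\cdot|$ is the Euclidean norm. Take $\psi=G\varphi$, with $\varphi$ a
unit vector supported at the site $k$. Then $\LL_s\psi=\varphi+\ZZ_s\psi$, and
the last term is at most $Ch+C\sqrt h\,|\psi|$. Hence
\[
|G_{jk}\varphi|^2\le Ch\Lambda|G\varphi|^2+Ch^2
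=\frac{Ch\Lambda}{\eta_s}\,\varphi^*(\im G_{kk})\varphi+Ch^2 .
\]
So $\gamma=\max\|G_{jk}\|$ obeys $\gamma^2\le Ch\Lambda\gamma/\eta_s+Ch^2$. This
gives the first bound in \eqref{kernel}. Summing over an orthonormal basis of
vectors $\varphi$ gives the second.

\emph{The bootstrap.} It\^o's formula reads
\[
d\Xi_k=-\cor{G\,d\LL\,G}_k+
\Big\langle G\Big(\bigoplus_j(\cS\Xi_j+\mathcal R_j)\Big)G\Big\rangle_k\,ds .
\]
By \eqref{ward} and \eqref{kernel}, up to time $\sigma$ the drift has norm at
most $\beta_s(\delta_s+C\Lambda/(N\eta_s))$.

A martingale $\int\Tr(\BB\,d\LL)$ has quadratic variation rate at most
$\frac C{Nh}\sum_j\|\BB_{jj}\|_\HS^2$. Also
$\sum_j\|G_{kj}\|_\HS^2\le2Nh\beta_s$. For each entry of $\Xi_k$ the rate is
therefore at most
\[
\frac C{(Nh)^3}\,\max_j\|G_{jk}\|^2\sum_j\|G_{kj}\|_\HS^2
\le\frac{C\Lambda^2\beta_s}{N^2\eta_s^2}.
\]
All powers of $h$ have cancelled. By \eqref{beta}, the quadratic variation up to
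time $s\wedge\sigma$ is at most $C\Lambda^2/(N\eta_s)^2$. Apply the exponential
martingale inequality for each $k$ and on each of the $O(\log N)$ dyadic ranges
of $\eta_s$. It is then likely that for all $s\le\sigma$
\[
\delta_s\le\frac{C\Lambda^{3/2}}{N\eta_s}+\int_0^s\beta_{s'}\delta_{s'}\,ds' .
\]
Gronwall's inequality and \eqref{beta} give
$\delta_s\le C\Lambda^{5/2}/(N\eta_s)$. This is below the stopping threshold, so
it is likely that $\sigma=1$. The second bound in \eqref{flow1} follows, because
its left side equals $\eta Nh\sum_k\im(\cor{G}_k)_{11}$ at $s=1$.

\emph{The determinant.} Let $\phi_s=\log|\det h(\LL_s-\ZZ_s)|$. Then
$\phi_0=N\tau F_M(\lambda,c,\theta^2)$ and $\phi_1=\Phi(\eta^2)$. The form
$\Tr(x\,\cS y)$ is symmetric, and $\frac12\Tr(m\,\cS m)=\re(\zeta p^2)-g^2$.
It\^o's formula therefore gives
\[
d\phi_s=\Tr(G\,d\LL)+N\tau\big(\re(\zeta p^2)-g^2\big)ds
-\frac12\sum_k\big(Nh\Tr(\Xi_k\,\cS\Xi_k)+\Tr(G_{kk}\mathcal R_k)\big)ds .
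\]
By \eqref{uvalue}, $\phi_0$ and the deterministic term add up to
$N\tau u_M(\lambda,\eta)$. Up to time $\sigma$, the terms containing $\Xi_k$
contribute at most
\[
N\tau\int_0^\sigma\delta_s^2\,ds\le\frac{\tau\Lambda^6}{N\eta\theta}\le\tau\Lambda^3 .
\]
The terms containing $\mathcal R_k$, and the quadratic variation of the
martingale, are both bounded by
\[
\frac C{Nh}\int_0^\sigma\sum_k\|G_{kk}\|_\HS^2\,ds\le C\tau\Lambda^2 .
\]
Another use of the exponential martingale inequality proves \eqref{flow1}.

For complex noise $\mathcal R_k=0$, and the stopped martingale has mean zero.
Moreover $\phi_0$, $\phi_1$ and the stopped martingale have $L^2$ norms at most
$CNM\Lambda$. So for large $D$ the event $\sigma<1$ contributes less than $1/N$
to the mean. This proves \eqref{flow2}.
\end{proof}

We now remove the regulator. Let $\eta$ be the smallest positive solution of
$N\eta\,\theta(\eta)=\Lambda^3$. It lies in $(0,1]$, because
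$\eta\le\theta\le C$ and $\Lambda^3\le N$. For $\eta'<\eta$ we have
$g(\eta')\le\min(C,\Lambda^3/(N\eta'))$. So \eqref{uvalue} gives
\[
0\le u_M(\lambda,\eta)-u_M(\lambda,0)\le C\Lambda^4/N .
\]
Next we use the inequality
\begin{equation}\label{elem}
\log(1+x)\le\frac x{1+x}\,\big(1+\log(1+x)\big),\qquad x\ge0,
\end{equation}
with $x=\eta^2/s_j^2$, where the $s_j$ are the singular values of $L$. By
\eqref{Linv} and \eqref{flow1} it is likely that
\[
0\le\Phi(\eta^2)-\Phi(0)\le C\Lambda\Tr\frac{\eta^2}{L^*L+\eta^2}\le C\tau\Lambda^4 .
\]
Hence it is likely that $|\log|\det(z-Y_M)|-NU_M(z)|\le C\tau\Lambda^4$.
Together with \eqref{crude}, this shows that
$N|U_M|\le C(N\Lambda+\tau\Lambda^4)$. H\"older's inequality and \eqref{crude}
then dispose of the exceptional event. This proves \eqref{logdet} for
$M\le e^{C_1\Lambda}$.

\section{Infinite Products}

We first compare $F_M$ with $F_\infty$. By periodicity we may assume
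$|\im\lambda|\le\pi/\tau$. Let $h$ be small, and let $c$ and $v\ge h^{2/5}$ range
over bounded sets. Put $e_n=(e^{ih\omega_n}-1)/h$ for $-M/2<n\le M/2$. Define
$\nu_h=\nu+O(h)$ by $1+h\nu_h=(1+h(\mu+c))/w$. Since
$\prod_nh|e_n+1|=1-(1-h)^M$, we have
\[
F_M=2\re\lambda+\frac2\tau\log\big(1-(1-h)^M\big)+\frac1\tau\sum_nt_n,\qquad
t_n=\tr\log\frac{|e_n-\nu_h|^2+v|w|^{-2}}{|e_n+1|^2}.
\]
The block matrix $\mathcal K$ in \eqref{Finf} satisfies
$|\det(i\omega-\mathcal K)|=\det(|i\omega-\nu|^2+v)$ for real $\omega$. Euler's
product for $\sinh$ therefore gives
\begin{equation}\label{series}
\begin{gathered}
F_\infty=2\re\lambda+\frac2\tau\log(1-e^{-\tau})+1+\re\tr\nu
+\frac1\tau\sum_{n\in\mathbb Z}t_n',\\
t_n'=\tr\log\frac{|i\omega_n-\nu|^2+v}{\omega_n^2+1}.
\end{gathered}
\end{equation}
Sums over $\mathbb Z$ are always taken symmetrically.

Let $\Omega=h^{-1/5}$. For $|\omega_n|\le\Omega$ we have
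$|t_n-t_n'|\le Ch\Omega^2v^{-1/2}$, because $s\mapsto\log(s^2+v)$ has Lipschitz
constant $v^{-1/2}$. These indices contribute $O(h^{1/5})$ to $F_M-F_\infty$.
For $|\omega_n|>\Omega$ we have
\[
t_n=-2\re\frac{1+\tr\nu_h}{e_n}+O(\omega_n^{-2}),\qquad
\frac1{e_n}+\frac1{e_{-n}}=-h,\qquad t_n'+t_{-n}'=O(\omega_n^{-2}).
\]
There are $M-O(\tau\Omega)$ such indices modulo $M$. They contribute
$1+\re\tr\nu+O(h^{1/5})$ to $F_M$, while the corresponding $t_n'$ contribute
$O(h^{1/5})$ to $F_\infty$. Altogether $|F_M-F_\infty|\le Ch^{1/5}$.

In particular $F_\infty$ inherits the bound $\partial_vF_\infty\le Cv^{-1/2}$
for $v\ge1$. Both functions increase in $v$. So restricting the supremum in
$V_\eta$ to $h^{2/5}\le v\le C$ changes it by at most $h^{2/5}$. Hence $V_\eta$
converges locally uniformly as $M\to\infty$, and the limit satisfies the
hypotheses of Lemma~\ref{minimax}. That lemma gives
\begin{equation}\label{ulimit}
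|u_M(\lambda,\eta)-u_\infty(\lambda,\eta)|\le Ch^{1/5},\qquad 0\le\eta\le1 .
\end{equation}

\begin{proof}[End of the proof of Theorem~\ref{main}]
The bound on $U_M-U_\infty$ is \eqref{ulimit}. Fix $D$ large in terms of $q$, and
put $M_0=\lfloor e^{C_1\Lambda}\rfloor$. The constants in \eqref{euler} and in
Lemma~\ref{tail} do not depend on $C_1$. So we can choose $C_1$ such that, for
each $M_0\le M\le\infty$,
\[
\PP\big(\|(z-Y_{M_0})^{-1}\|\,\|Y_M-Y_{M_0}\|>N^{-3}\big)\le e^{-D\Lambda},
\]
and such that $N\tau(\tau/M_0)^{1/5}\le1/N$. With \eqref{crude} this gives
\begin{equation}\label{couple}
\big\|\log|\det(z-Y_M)|-\log|\det(z-Y_{M_0})|\big\|_{L^q}\le1/N .
\end{equation}
Section~4, \eqref{ulimit} and \eqref{couple} prove \eqref{logdet} for all $M$.

Replacing $\mu$ by $\mu\otimes1_n$ leaves $U_M$ unchanged. Letting $n\to\infty$
in \eqref{logdet} shows that $U_M$ is a locally uniform limit, on
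$\C\setminus\{0\}$, of the subharmonic functions
$(nN)^{-1}\E\log|\det(z-Y_M)|$. Hence $\rho_M\ge0$. Finally, \eqref{local}
follows from Minkowski's inequality and the identity
\begin{equation}\label{girko}
\sum_jf(z_j)-N\int f\,d\rho_M
=\frac1{2\pi}\int\Delta f(z)\,\big(\log|\det(z-Y_M)|-NU_M(z)\big)\,d^2z .
\end{equation}
\end{proof}

We now evaluate the minimax for $M=\infty$. We identify $\C\setminus\{0\}$ with
the cylinder $\lambda\in\C/(2\pi i/\tau)\mathbb Z$. From here on
$B_n=\lambda+i\omega_n-\mu$, and
\begin{align*}
Q(\lambda,v)&=\frac1\tau\sum_{n\in\mathbb Z}\tr(|B_n|^2+v)^{-1},\\
P(\lambda,v)&=-\frac12+\frac1\tau\sum_{n\in\mathbb Z}\tr\big[(|B_n|^2+v)^{-1}B_n^*\big].
\end{align*}
By \eqref{series}, $\partial_vF_\infty=Q(\lambda-c,v)$ and
$\partial_cF_\infty=-P(\lambda-c,v)$. Let
\[
\Sigma=\{\lambda:\ Q(\lambda,0)>1\},
\]
where the value $+\infty$ is allowed. This is a bounded open subset of the
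cylinder. On $\Sigma$ let $v(\lambda)>0$ be the unique root of $Q(\lambda,v)=1$,
and elsewhere let $v(\lambda)=0$. Put
\[
P(\lambda)=P(\lambda,v(\lambda)),\qquad\Psi(\lambda)=\lambda+\zeta P(\lambda).
\]

\begin{theorem}\label{density}
Let $\mu$ be any matrix and let $\tau>0$. For $\zeta=0$, $\rho_\infty$ is a
probability measure with support $\overline\Sigma$. Its density with respect to
$d^2\lambda$ vanishes outside $\Sigma$. On $\Sigma$ it equals
\begin{equation}\label{dens}
\frac v\pi\sum_{n\in\mathbb Z}\tr\big[(B_n^*B_n+v)^{-1}(B_nB_n^*+v)^{-1}\big]
+\frac\tau\pi\,\frac{|\partial_\lambda Q|^2}{|\partial_vQ|},\qquad v=v(\lambda),
\end{equation}
and lies in $(0,\tau/\pi]$. For $|\zeta|\le1$, $\rho_\infty$ is the image of
this measure under $\Psi$.
\end{theorem}

\begin{proof}
Replacing $\mu$ by $\mu\otimes1_n$ changes nothing, so we may assume
\eqref{range}. Let
\[
W(\lambda)=\sup_{v>0}\{F_\infty(\lambda,0,v)-v\}-2\re\lambda .
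\]
Then $V_0(c)=2\re\lambda+W(\lambda-c)$, so $\partial_\lambda W$ is
$1$-Lipschitz. The supremum is reached at $v(\lambda)$, and therefore
$\partial_\lambda W=P(\lambda)$. For $\zeta=0$ it follows that $\rho_\infty$ has
the density $\frac\tau\pi\partial_{\bar\lambda}P\le\tau/\pi$. On $\Sigma$,
implicit differentiation of $Q=1$ gives \eqref{dens}. Outside $\Sigma$,
\eqref{Finf} gives
\begin{equation}\label{outside}
U_\infty(z)=N^{-1}\log|\det(z-e^{\tau\mu})| .
\end{equation}
The right side is harmonic near that set. Second derivatives of two $C^{1,1}$
functions agree almost everywhere on the set where the functions agree. So the
density vanishes outside $\Sigma$. The behavior of \eqref{outside} at $0$ and
$\infty$ shows that the total mass is one. It also shows that $P$ is bounded.

For $|\zeta|<1$, $\Psi$ is an orientation preserving bi-Lipschitz homeomorphism
of the cylinder. If $\lambda=\Psi(\lambda')$, then $\xi=\sqrt\zeta\,P(\lambda')$
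is a critical point in Lemma~\ref{minimax}. Thus
\[
u_\infty(\lambda,0)-2\re\lambda=W(\lambda')+\re\big(\zeta P(\lambda')^2\big).
\]
The differential of the right side is
$2\re\big(P\,(d\lambda'+\zeta\,dP)\big)=2\re(P\,d\lambda)$, where
$P=P(\lambda')$. Hence $\rho_\infty$ is given by the two-form
\[
\frac\tau{2\pi i}\,dP\wedge d\lambda
=\frac\tau{2\pi i}\,dP\wedge(d\lambda'+\zeta\,dP)
=\frac\tau{2\pi i}\,dP\wedge d\lambda' .
\]
This is the push-forward property. It extends to $|\zeta|=1$, because $\Psi$
and, by Lemma~\ref{minimax}, $U_\infty$ depend continuously on $\zeta$, locally
uniformly in $\lambda$.
\end{proof}

\section{Absence of Outliers}

Theorem~\ref{main} still permits $O(\log^4N)$ eigenvalues away from the support.
To exclude them we compute an expectation with an error $o(1)$, following the
strategy of Haagerup and Thorbj{\o}rnsen \cite{HT}.

\begin{theorem}\label{outliers}
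Let the noise be complex, $M=\infty$, $\|\mu\|\le K$ and $1/K\le\tau\le K$.
\begin{enumerate}
\item[(a)] Suppose that $|\re\lambda_0|\le K$, $Q(\lambda_0,0)\le1-1/K$ and
$\sup_n\|(\lambda_0+i\omega_n-\mu)^{-1}\|\le K$. Then the expected number of
eigenvalues within distance $1/C$ of $e^{\tau\Psi(\lambda_0)}$ is at most
$CN^{-1/4}$, where $C=C(K)$.
\item[(b)] Suppose that $\mu=\mu_0\otimes1$, with $\mu_0,\tau,\zeta$ fixed. Then
the expected number of eigenvalues outside any fixed neighborhood of
$\operatorname{supp}\rho_\infty$ is $O(N^{-1/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Near $(\lambda_0,0)$ consider the map
\[
(\lambda',\theta)\mapsto(\lambda,\eta)
=\big(\lambda'+\zeta P(\lambda',\theta^2),\ \theta-\theta Q(\lambda',\theta^2)\big).
\]
By the resolvent hypothesis, its derivatives of each order are bounded in terms
of $K$, and so are those of $F_\infty$. The function $P(\cdot,0)$ is holomorphic
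there, with $|\partial_\lambda P|\le Q$. So the differential at $(\lambda_0,0)$
is block diagonal, with entries $1+\zeta\partial_\lambda P$ and $1-Q$, both of
modulus at least $1/K$. The map therefore has a smooth inverse, with bounded
derivatives, on a ball of radius $1/C$ around $(\Psi(\lambda_0),0)$. There
$\lambda'$ is even in $\eta$, and $\theta$ is odd.

For $\eta>0$ we have $\theta>0$, and $v=\theta^2$ is the maximizer in
$V_\eta(\lambda-\lambda')$. With $P=P(\lambda',\theta^2)$, the point
$\xi=\sqrt\zeta\,P$ is critical. Lemma~\ref{minimax} gives
\[
u_\infty(\lambda,\eta)=F_\infty(\lambda,\zeta P,\theta^2)+\re(\zeta P^2)-(\theta-\eta)^2 .
\]
The right side is smooth and even in $\eta$. Hence
\begin{equation}\label{taylor}
u_\infty(\lambda,\eta)=u_\infty(\lambda,0)+\kappa(\lambda)\eta^2+O(\eta^4)
\end{equation}
for some function $\kappa$. At $\eta=0$ both $\lambda'$ and $P$ are holomorphic
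in $\lambda$, so $U_\infty$ is harmonic in this neighborhood.

Take $M=M_0$ as in Section~5, and $t=N^{-2/3}$. By \eqref{flow2},
\eqref{ulimit} and \eqref{taylor},
\begin{equation}\label{affine}
\E\Phi(jt)=N\tau\big(u_\infty(\lambda,0)+jt\kappa(\lambda)\big)
+O(N^{-1/3}\Lambda^6),\qquad j=1,2,3 .
\end{equation}
In terms of the singular values $s_i$ of $L$, consider the second differences
\begin{align*}
R&=2\Phi(2t)-\Phi(t)-\Phi(3t)\ \ge\ \sum_i\frac{t^2}{(s_i^2+2t)^2},\\
R'&=2\Phi(t)-\Phi(0)-\Phi(2t)=\sum_i\log\Big(1+\frac{t^2}{s_i^2(s_i^2+2t)}\Big).
\end{align*}
Both are nonnegative, and \eqref{affine} gives $\E R\le CN^{-1/3}\Lambda^6$. By
\eqref{elem} and \eqref{Linv}, it is likely that $R'\le C\Lambda R$. The
exceptional event is negligible, since $\|R'\|_{L^2}\le CNM_0\Lambda$. So
$\E R'\le CN^{-1/3}\Lambda^7$. Solving for $\E\Phi(0)$ and using \eqref{affine}
and \eqref{couple}, we obtain
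\begin{equation}\label{mean}
\E\log|\det(z-Y_\infty)|=NU_\infty(z)+O(N^{-1/4}),\qquad
|\lambda-\Psi(\lambda_0)|\le1/C .
\end{equation}
Now apply \eqref{girko} to a bump function supported in this neighborhood.

(b) Off $\overline\Sigma$ the function $Q(\cdot,0)$ is at most $1$ and strictly
subharmonic, so it is less than $1$ there. The hypotheses of (a) thus hold
uniformly on any compact set disjoint from $\overline\Sigma$, with a larger $K$.
The map $\Psi$ is a bounded continuous perturbation of the identity, hence
proper and onto. Also $\operatorname{supp}\rho_\infty=\Psi(\overline\Sigma)$.
Therefore \eqref{mean} holds uniformly on compact subsets of the cylinder that
miss the support.

Choose a smooth $0\le f\le1$ that equals $1$ near the support and is compactly
supported in the given neighborhood, away from $z=0$. By \eqref{girko} and
\eqref{mean}, $\E\sum_jf(z_j)=N+O(N^{-1/4})$. This proves (b).
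\end{proof}

\section{Topological Phase Transitions}

In this section $M=\infty$, $\zeta=0$ and $\lambda=x+iy$. For a normal drift the
series for $Q$ can be summed:
\begin{equation}\label{normal}
Q(\lambda,v)=\tr\frac{\sinh\tau E}{2E\,\big(\cosh\tau E-\cos\tau(y-\im\mu)\big)},
\qquad E=\sqrt{(x-\re\mu)^2+v}.
\end{equation}
For $\mu=0$ the equation $Q=1$ becomes
$\cos\tau y=\cosh\tau E-(2E)^{-1}\sinh\tau E$, which is the gap equation of
\cite{GJJN}. A drift changes the transition in three ways.

\subsubsection*{A hermitian drift delays the transition}

For hermitian $\mu$, the minimum of $Q(\cdot,0)$ on the circle $|z|=e^{\tau x}$
is attained on the negative axis. By \eqref{normal} it equals
\[
q_\tau(x)=\tr\frac{\tanh(\tau(x-\mu)/2)}{2(x-\mu)} .
\]
As $\tau$ grows, $\max_xq_\tau(x)$ increases continuously and strictly from $0$
to $\infty$. Let $\tau_{\rm crit}$ be the time at which it equals $1$. Before
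this time the support misses the negative axis. After it, the support contains a
circle around the origin. Since $\tanh a<a$ for $a>0$, we have
$\tau_{\rm crit}\ge4$, with equality exactly when $\mu$ is scalar.

\subsubsection*{A non-normal drift can advance it}

Let $\mu=\left(\begin{smallmatrix}0&a\\0&0\end{smallmatrix}\right)\otimes1$ with
$a>0$. Then
$\tr|B_n|^{-2}=|\lambda+i\omega_n|^{-2}+\frac12a^2|\lambda+i\omega_n|^{-4}$. On
the unit circle $Q(\cdot,0)$ is smallest at $z=-1$, by convexity and symmetry.
Its value there is $\tau/4+a^2\tau^3/96$. The support contains the unit circle
as soon as this exceeds $1$. For large $a$ this happens arbitrarily early,
although all eigenvalues of $\mu$ vanish.

\subsubsection*{There can be arbitrarily many rings}

The authors of \cite{GJJN} asked how far their annulus reflects a general single
ring property. That property fails in the presence of a drift. Let $\mu$ be
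hermitian, with distinct eigenvalues $\mu_1,\dots,\mu_k$ of equal multiplicity
and at mutual distances at least $2$. Let $\tau>4k$.

Then $q_\tau(\mu_j)\ge\tau/(4k)>1$, so the support contains each circle
$|z|=e^{\tau\mu_j}$. On the circles $x=\mu_j\pm1$, \eqref{normal} gives
$Q\le\frac12\coth(\tau/2)<1$. The support thus has at least $k$ components, each
surrounding the origin. By \eqref{outside}, each annulus $|x-\mu_j|<1$ has mass
$1/k$. For complex noise and fixed $\tau,\mu_1,\dots,\mu_k$,
Theorem~\ref{outliers} shows that any compact subset of the gaps is free of
eigenvalues with probability tending to one.

\section{Summary}

We have determined the spectrum of Gaussian matrix-valued diffusion with a
constant, bounded matrix drift. The formula \eqref{U} covers finite and infinite
products, with hermitian or non-hermitian noise. At fixed time it gives the
logarithm of the characteristic polynomial up to $O(\log^4N)$, and
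\eqref{logdet} remains valid for times up to $N^{1/4}$. For the infinite product
with Ginibre noise, the support is the closure of the set defined by the single
inequality $Q(\lambda,0)>1$. The spectrum for every other complex noise is
obtained from this case by an explicit map.

We have not treated time-dependent drifts, general initial conditions or
non-Gaussian noise. The eigenvalue correlations at the new transition points
also lie beyond our estimates.

\end{document}
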